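# The Cost of Direct Informed Sampling with Limited and Continuous Joints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Informed planners shorten a path by sampling only the states that could lie on a shorter one. Gammell, Barfoot, and Srinivasa showed that finding these states by rejection from a rectangle is factorially slow in the state dimension, $n$, and replaced it with direct sampling of a prolate hyperspheroid. Joint limits cut this hyperspheroid, and continuous joints wrap it around a torus.

This paper shows that joint limits restore the curse of dimensionality. For *every* start and goal in the unit cube, there is a range of solution costs at which the direct sampler needs exponentially many proposals per sample. No other enclosing ellipsoid avoids this, nor does any enclosing polytope with subexponentially many facets.

It then determines how far the sampler can be improved. In any box, suitably tuned truncated Gaussians need at most $(1+o(1))\sqrt{\pi n}$ proposals. On axis-aligned problems with inactive limits, no mixture of $e^{o(n)}$ product proposals does better, even in the constant. A recursive method gives exact uniform samples in optimal $O(n)$ expected time on any product of intervals and circles, in a real-number model and after $O(n^3\log n)$ preprocessing per solution cost. If continuous joints are instead coupled by a constant metric within 1% of the identity, even approximate sampling is impossible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

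## I. Introduction

Anytime planners such as RRT\* [2] improve their solution by drawing more samples. Once a path of length $c$ is known, a state is useful only if its distances to the start and goal sum to less than $c$. These states form the $L^2$ *informed set*.

Gammell et al. [1] prove that a uniform sample from a bounding rectangle reaches this set with factorially small probability [1, Theorem 14]. They remove the loss by mapping the unit ball onto the prolate hyperspheroid that defines the set. This direct sampler is the basis of Informed RRT\*.

A robot's joints either have limits or wrap around, so its informed set is generally not a hyperspheroid. Limits are handled in [1, Alg. 1] by drawing from the hyperspheroid or the domain, whichever has less volume, and rejecting states that are not in both. The number of rejections is not analyzed, and it does not appear in convergence rates that count only accepted samples.

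This paper shows that the number can be exponential for any query in a cube, and that a better enclosing ellipsoid or rectangle does not help. It also shows that the difficulty is not intrinsic. One auxiliary variable turns the informed set into a constraint on a sum of single-joint terms. This gives a simple sampler with a sharp square-root cost and a recursive sampler that runs in linear time. A hardness result shows that the separation between joints cannot be dropped in general.

Section II defines the problem, and Section III reviews prior work in those terms. Section IV proves the exponential lower bounds. Sections V and VI present the two samplers, and Section VII treats coupled metrics. Section VIII discusses the scope of the results. Longer proofs appear in the appendices.

### A. Statement of Contributions

This paper:

- Proves that enclosing ellipsoids and polytopes with few facets are exponentially imprecise in the unit cube whenever the informed set has measure $v^n$ for fixed $v\in(0,1)$ (Theorems 5 and 7), and applies this to the sampler of [1] (Corollary 6).
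- Reduces the expected number of proposals in any box to at most $(1+o(1))\sqrt{\pi n}$, with a matching worst-case lower bound for mixtures of $e^{o(n)}$ product proposals (Theorems 8 and 9).
- Gives an exact sampler with linear expected time, after polynomial preprocessing, for any combination of limited and continuous joints (Theorem 10).
- Proves that approximate informed sampling is NP-hard on a torus with a nearly diagonal constant metric (Theorem 14).

## II. Informed Sets of Joint Spaces

**Definition 1 (Joint space).** A joint space is a product $X=X_1\times\dots\times X_n$ with $n\ge2$. Each $X_i$ is an interval of length $w_i>0$ (a *limited joint*) or a circle of circumference $w_i>0$ (a *continuous joint*), with arc-length distance $d_i$. The space has distance $d=(\sum_i d_i^2)^{1/2}$ and Lebesgue measure $\lambda$. It is a *box* if every joint is limited.

Constant joint weights can be absorbed into the $w_i$.

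**Definition 2 (Informed set).** Given a start $s$, a goal $g$, and a solution cost $c>c_{\min}:=d(s,g)$, the informed set is
$$K:=\{x\in X : d(s,x)+d(x,g)<c\}.$$
We write $\Delta:=c^2-c_{\min}^2$. In a box, $K=X\cap E$, where $E\subset\mathbb R^n$ is the prolate hyperspheroid with foci $s,g$ and transverse diameter $c$.

Obstacles are omitted from $K$. Discarding colliding states from any uniform sampler of $K$ gives exactly the distribution used in [1].

**Definition 3 (Rejection sampler and precision).** A rejection sampler draws independent proposals from a density $q$. It accepts each with a probability that depends only on the proposed state, so that accepted states are uniform on $K$. If the overall acceptance probability is $p$, then it uses $1/p$ proposals on average, and
$$q\ge p/\lambda(K)\quad\text{almost everywhere on }K.\tag{1}$$
When $q$ is uniform on a set $A\supseteq K$, the best $p$ is the *precision* of $A$, namely $\lambda(K)/\lambda(A)$.

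The condition defining $K$ couples all the joints. To separate them, let $t\in\mathbb R$ and define
$$Y_{i,t}(x_i):=(1-t)\,d_i(x_i,s_i)^2+t\,d_i(x_i,g_i)^2-t(1-t)\,d_i(s_i,g_i)^2,$$
$$Y_t(x):=\sum_iY_{i,t}(x_i),\qquad r_t:=t(1-t)\Delta .$$
Let $y_+^{-1/2}$ denote $y^{-1/2}$ for $y>0$ and $0$ otherwise.

**Lemma 4 (Separation of the informed set).** Let $a=d(x,s)$ and $b=d(x,g)$, and put $t_x:=(c^2+a^2-b^2)/(2c^2)$ and $D(x):=c^2t_x^2-a^2$. Then
$$r_t-Y_t(x)=D(x)-c^2(t-t_x)^2.\tag{2}$$
Moreover, $K=\{D>0\}$, every $x\in K$ has $t_x\in(0,1)$, and
$$\int_0^1\big(r_t-Y_t(x)\big)_+^{-1/2}\,dt=\frac{\pi}{c}\,\mathbf 1_K(x).\tag{3}$$

*Proof.* The left side of (2) equals $c^2t(1-t)-(1-t)a^2-tb^2$, and completing the square gives (2). Factoring gives
$$4c^2D=(c-a-b)(c+a+b)(c-a+b)(c+a-b).$$
The last three factors are positive because $|a-b|\le c_{\min}<c$. Hence $K=\{D>0\}$. On $K$ we have $|a^2-b^2|<c^2$, so $t_x\in(0,1)$.

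The quadratic (2) is nonpositive at $t=0$ and $t=1$. For $x\in K$, the interval on which it is positive therefore lies in $[0,1]$. Equation (3) follows from $\int(D-c^2u^2)_+^{-1/2}du=\pi/c$ for $D>0$. ∎

This proof holds for any metric. In a box, with $o_t:=(1-t)s+tg$ and $o:=o_{1/2}$, the functions are
$$Y_t(x)=\|x-o_t\|^2,\qquad D(x)=\frac\Delta4-\|x-o\|^2+\frac{\langle x-o,\,g-s\rangle^2}{c^2}.\tag{4}$$

Several bounds use the constant
$$\kappa_n:=\Gamma\!\left(\tfrac n2+1\right)\left(\tfrac{2e}{n}\right)^{n/2},\qquad \sqrt{\pi n}\le\kappa_n\le\sqrt{\pi n}\,e^{1/(6n)}.$$
The ball of radius $\sqrt n$ has measure $(2\pi e)^{n/2}/\kappa_n$. Its uniform density is therefore at most $\kappa_n$ times the standard Gaussian density.

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive absolute constants. Running times in Section VI use the real-number model of random variate generation. Arithmetic, comparison, rounding, elementary functions, the Gaussian distribution function and its inverse, and uniform random numbers all have unit cost.

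## III. Prior Work on Sampling Informed Sets

### A. Enclosing Shapes

Akgun and Stilman [3] reject samples drawn from the whole domain, and Otte and Correll [4] draw them from a bounding rectangle. Gammell et al. [1] use the hyperspheroid and extend it to a list of goals. Kyaw and Kelly [5] obtain enclosing ellipsoids for Riemannian costs from a constant lower bound on the metric. They also handle the domain boundary by rejection. Kunz et al. [6] reject partial samples hierarchically for kinodynamic systems.

Intersections of concentric $L^p$ balls, including the ball and the cube, have long been studied in convex geometry [7]. Section IV differs in allowing every query, every enclosing ellipsoid, and every enclosing polytope with few facets.

### B. Markov Chains

Yi et al. [8] sample informed sets with hit-and-run and Metropolis–Hastings chains. Hit-and-run samples convex bodies approximately in polynomial time [9], and this covers informed sets in a box. Vempala and Wibisono [10] treat nonconvex sets that satisfy further geometric conditions.

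The samplers in this paper return independent, exactly uniform states. The bound in Section VI does not depend on the shape of the informed set, which need not be convex when joints are continuous.

### C. Conditioned Sums

Exponential tilting is a standard way to represent a constrained uniform law by independent coordinates (e.g., [11]). Separating a rank-one interaction with a Gaussian integral is the Hubbard–Stratonovich transformation [12]. Section V uses both ideas.

Arratia and DeSalvo [13] sample conditioned sums in blocks by *probabilistic divide-and-conquer* (see also [14]). This requires accepting a block in proportion to the density of the remaining sum. Bernoulli factories [15], [16] can rescale such a probability without evaluating it. Section VI combines these two tools. Its additions are the reduction (3) and density estimates that hold uniformly over joint ranges, queries, and costs.

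## IV. The Curse of Dimensionality under Joint Limits

In this section $X=[0,1]^n$ and $v:=\lambda(K)^{1/n}$. For any start and goal, $v$ increases continuously from $0$ to $1$ as $c$ grows. The cube has precision $v^n$, so it is a poor proposal unless $v$ is close to $1$. Ellipsoids are poor unless $v$ is close to $0$.

**Theorem 5 (The imprecision of every enclosing ellipsoid).** Every ellipsoid $A\supseteq K$ satisfies
$$\frac{\lambda(K)}{\lambda(A)}\le\kappa_n\left[\operatorname{erf}\!\left(\frac{\sqrt{\pi e}}{2v}\right)\right]^n.$$

*Proof.* Write $A=\{y+Lu:\|u\|<\sqrt n\}$, where $L$ is lower triangular with positive diagonal. Then
$$v^n\le\lambda(A)=(2\pi e)^{n/2}\det(L)/\kappa_n,$$
so the geometric mean of the $L_{ii}$ is at least $v/\sqrt{2\pi e}$.

Let $\xi$ be a standard Gaussian vector. Comparing densities, and then conditioning on $\xi_1,\xi_2,\dots$ in order, gives
$$\frac{\lambda(A\cap X)}{\lambda(A)}\le\kappa_n\,P(y+L\xi\in X)\le\kappa_n\prod_iP\!\left(|\xi_i|\le\frac1{2L_{ii}}\right).$$
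The last step uses that a centred interval has the largest Gaussian measure among intervals of its length.

The variable $\log|\xi_i|$ has a log-concave density, so $u\mapsto\log P(|\xi_i|\le e^u)$ is concave and increasing. By Jensen's inequality, the product is at most $P(|\xi_1|\le\sqrt{2\pi e}/(2v))^n$. Since $K\subseteq A\cap X$, this proves the bound. ∎

**Corollary 6 (The exponential cost of direct informed sampling).** For every start and goal in $[0,1]^n$, there is an interval of costs on which [1, Alg. 1] uses at least $1.03^n/\kappa_n$ proposals per sample on average. If the start and goal are adjacent corners, it uses at least $2^{n-1}$ at every cost with $\lambda(E)<1$.

*Proof.* Take the costs for which $0.966\le v\le0.968$. The cube has precision at most $0.968^n$. Since $\operatorname{erf}(\sqrt{\pi e}/1.932)<0.968$, the hyperspheroid has precision at most $\kappa_n\,0.968^n$.

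For $s=0$ and $g=(1,0,\dots,0)$, the hyperspheroid is invariant under sign changes of the last $n-1$ coordinates. At most a fraction $2^{1-n}$ of it lies in the cube. ∎

Rotated rectangles, and much more complicated polytopes, fail as well.

**Theorem 7 (The imprecision of enclosing polytopes).** Fix $v\in(0,1)$ and let $n$ be sufficiently large in terms of $v$. If $\lambda(K)=v^n$ and $A\supseteq K$ is an intersection of at most $\exp(v^4n/6400)$ half-spaces, then
$$\lambda(K)/\lambda(A)\le4n\,v^{\,v^2n/50}.$$

*Proof.* See Appendix A. ∎

Continuous joints create a separate difficulty. On the unit torus, $K$ is the projection of a union of hyperspheroids, one for each image of the goal in $\mathbb R^n$ within distance $c$ of the start. Turning a joint the long way round adds at most $1$ to the squared distance. There are therefore at least $\sum_{j<\Delta}\binom nj$ such images, and at least $2^n$ if the start and goal are antipodal. The multigoal method [1, Algs. 3–5] examines every goal in its list, so applying it to these images can take exponential time.

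## V. Coordinatewise Informed Sampling

Rectangular rejection sampling draws the joints independently and uniformly. This section shows that uniformity is responsible for almost all of its factorial cost.

Let $X$ be a box and let $q_\theta\propto e^{\theta D}\mathbf 1_X$ for $\theta\ge0$. When $\theta=0$ this is the uniform density. When $\theta>0$, (2) gives
$$\int_{\mathbb R}e^{\theta(r_t-Y_t(x))}\,dt=\sqrt{\pi/(\theta c^2)}\;e^{\theta D(x)}.$$
Thus $q_\theta$ is a one-parameter mixture of products of truncated Gaussians.

**Alg. 1: Gaussian informed sampling in a box ($\theta>0$)**

1. Draw $t\in\mathbb R$ with density proportional to $e^{\theta r_t}\prod_i\int_{X_i}e^{-\theta Y_{i,t}}$.
2. Draw the $x_i\in X_i$ independently, with densities proportional to $e^{-\theta Y_{i,t}}$.
3. If $D(x)>0$, return $x$ with probability $e^{-\theta D(x)}$. If nothing is returned, go to Line 1.

The output is uniform on $K$ for every $\theta$. The expected number of proposals is $\int_Xe^{\theta D}/\lambda(K)$, which is convex in $\theta$. Tuning is therefore a one-dimensional convex problem and affects only efficiency.

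**Theorem 8 (A square-root bound in every box).** For every box, start, goal, and $c>c_{\min}$, there is a $\theta\in[0,2n/\Delta]$ for which rejection from $q_\theta$ uses at most $\kappa_n$ proposals on average.

*Proof.* By (4), $Q:=\Delta/4-D$ is a positive-definite quadratic form in $x-o$, and $o\in X$. Put $V(u):=\lambda\{x\in X:Q(x)<u\}$ and $r:=\Delta/4$, so that $V(r)=\lambda(K)$.

By the Brunn–Minkowski inequality, $\rho\mapsto V(\rho^2)^{1/n}$ is concave on $[0,\infty)$. It is nondecreasing and vanishes at $0$, so it has a supporting line $\alpha+\beta\rho$ at $\rho=\sqrt r$ with $\alpha,\beta\ge0$. Hence $V(u)^{2/n}\le(\alpha+\beta\sqrt u)^2$, with equality at $u=r$.

The right side is concave in $u$. Bounding it by its tangent at $r$ gives, for $u\ge0$,
$$V(u)\le V(r)\left(1+\frac{2\theta(u-r)}n\right)^{n/2},\qquad \theta:=\frac{n\beta}{2\sqrt r\,(\alpha+\beta\sqrt r)}\le\frac n{2r}.$$
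If $\theta=0$, then $\lambda(X)=\lambda(K)$ and one proposal suffices. Otherwise,
$$\int_Xe^{\theta D}=\int_0^\infty\theta e^{\theta(r-u)}V(u)\,du\le V(r)\int_{-n/2}^\infty e^{-y}\Big(1+\frac{2y}n\Big)^{n/2}dy=\kappa_n\lambda(K).\qquad∎$$

At $n=14$, the dimension of the manipulator in [1], this is fewer than seven proposals. The second example in Corollary 6 costs the direct sampler at least 8192.

When $g-s$ is parallel to a coordinate axis, (4) shows that $q_\theta$ is a single product density. The next theorem shows that $\kappa_n$ cannot be improved asymptotically in this case, even by a very large mixture of arbitrary products.

**Theorem 9 (The optimality of $\sqrt{\pi n}$).** Consider box problems in which $g-s$ is parallel to a coordinate axis and $E\subseteq X$. Any rejection sampler whose proposal is a mixture of $e^{o(n)}$ product densities uses at least $(1-o(1))\sqrt{\pi n}$ proposals on average.

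*Proof.* See Appendix B. ∎

## VI. Informed Sampling in Linear Time

Theorem 9 concerns samplers that accept or discard a whole state. Keeping parts of a state removes the remaining factor of $\sqrt n$.

**Theorem 10 (Optimal informed sampling in joint spaces).** For every joint space, start, goal, and $c>c_{\min}$, after $O(n^3\log n)$ preprocessing, independent and exactly uniform samples of $K$ can be generated in $O(n)$ expected time each. The constants are absolute.

Linear time is optimal because a state has $n$ coordinates. The method draws a pair $(t,x)\in(0,1)\times X$ with density proportional to $(r_t-Y_t(x))_+^{-1/2}$. By (3), $x$ is then uniform on $K$.

### A. Notation

Order the joints so that $w_1\ge\dots\ge w_n$. For $t\in(0,1)$ and $\theta\ge0$, let
$$Z_i:=\int_{X_i}e^{-\theta Y_{i,t}},\qquad \mu_i:=e^{-\theta Y_{i,t}}/Z_i .$$
Let $Y_i:=Y_{i,t}(x_i)$ for independent $x_i\sim\mu_i$, and let $Y:=\sum_iY_i$. Define the scales
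$$\omega_i:=\min\{w_i^2,1/\theta\},\qquad\sigma_m:=\Big(\sum_{i\le m}\omega_i^2\Big)^{1/2}.$$
With $k(y):=e^{-\theta y}y_+^{-1/2}$ and a large absolute constant $C_0$, put
$$F_m(\rho):=\mathbb E\,k\Big(\rho-\sum_{i\le m}Y_i\Big),\qquad U_m:=\frac{C_0}{\sqrt{\sigma_m(1+\theta\sigma_m)}}.$$
Since the $\omega_i$ are positive and nonincreasing,
$$1<U_{m'}/U_m\le\sigma_m/\sigma_{m'}\le\sqrt{m/m'}\qquad(m'<m).\tag{5}$$

The required density of $t$ is proportional to
$$W(t):=\int_X(r_t-Y_t)_+^{-1/2}=e^{\theta r_t}\,F_n(r_t)\prod_iZ_i ,$$
where the equality holds for every $\theta$. Replacing $F_n(r_t)$ by $U_n$ gives
$$B(t):=e^{\theta r_t}\,U_n\prod_iZ_i,$$
which can be computed in $O(n)$ time.

### B. Bounds on the Unknown Densities

**Lemma 11 (Uniform density estimates).** There are absolute constants $C_0$ and $\varepsilon_0>0$ such that, for all $t\in(0,1)$ and $\theta\ge0$:

1. $F_m(\rho)\le U_m$ for all $m$ and $\rho$;
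2. $F_n(\rho)\gtrsim U_n$ whenever $|\rho-\mathbb EY|\le\varepsilon_0\sigma_n$;
3. $P(Y<\mathbb EY)\gtrsim1$.

**Lemma 12 (An envelope for the auxiliary variable).** In $O(n^3\log n)$ time one can either certify that $\lambda(K)\gtrsim\lambda(X)$, or compute step functions $\theta(t)>0$ and $\bar B(t)$ on $(0,1)$, with $O(n^2)$ steps, such that
$$B\le\bar B,\qquad\int_0^1\bar B\lesssim\int_0^1W.$$
Here $B(t)$ is evaluated at $\theta=\theta(t)$.

*Proof.* Both lemmas are proved in Appendix C. ∎

Appendix C also shows that each $Y_{i,t}$ has at most two quadratic pieces. Computing $Z_i$ and $F_1$, drawing from $\mu_i$, and drawing from a density proportional to $(\rho-Y_{1,t})_+^{-1/2}$ therefore take constant time.

### C. Algorithm

The function $F_m$ is never evaluated for $m>1$. It is replaced by a coin built with the following result of Huber [16, Theorem 1, with $\epsilon=1/2$].

> Given $L>1$ and independent flips of a coin with unknown bias $p\le1/(2L)$, one can generate a flip with bias exactly $Lp$ using at most $19L$ flips on average.

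His algorithm does constant work per flip.

**Alg. 2: $\mathtt{Coin}(m,\rho)$**

1. If $m=1$, return heads with probability $F_1(\rho)/(2U_1)$ and tails otherwise.
2. Set $m':=\lceil m/400\rceil$. An *inner flip* draws fresh $x_i\sim\mu_i$ for $m'<i\le m$ and returns $\mathtt{Coin}(m',\rho-\sum_{m'<i\le m}Y_i)$.
3. Return the output of Huber's algorithm applied to inner flips with $L=U_{m'}/U_m$.

**Lemma 13 (A linear-time coin).** $\mathtt{Coin}(m,\rho)$ returns heads with probability $F_m(\rho)/(2U_m)$ in $O(m)$ expected time, uniformly in $\rho$.

*Proof.* By induction, an inner flip has bias $F_m(\rho)/(2U_{m'})$. Multiplying by $L$ gives the stated bias. This is at most $1/2$ by Lemma 11, so Huber's result applies.

Let $T(m)$ be the supremum over $\rho$ of the expected time. Wald's identity and (5) give
$$T(m)\le19\sqrt{m/m'}\,\big(O(m)+T(m')\big).$$
The recursion visits $m_j=\lceil m/400^j\rceil$ until this first equals $1$, and these values satisfy $m_j\le400^{1-j}m$. Unrolling gives
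$$T(m)\lesssim\sum_j19^j\sqrt{m/m_j}\;m_j\lesssim m\sum_j(19/20)^j\lesssim m.\qquad∎$$

**Alg. 3: Linear-time informed sampling**

1. Draw $t$ with density proportional to $\bar B$ and set $\theta:=\theta(t)$. Keep $t$ if an independent event of probability $B(t)/\bar B(t)$ occurs and $\mathtt{Coin}(n,r_t)$ is heads. Otherwise repeat this line.
2. Set $(m,\rho):=(n,r_t)$.
3. While $m>1$:
   - Set $m':=\lceil m/400\rceil$.
   - Draw $x_i\sim\mu_i$ for $m'<i\le m$ and set $\rho':=\rho-\sum_{m'<i\le m}Y_i$. Repeat this draw until $\mathtt{Coin}(m',\rho')$ is heads.
   - Keep the block and set $(m,\rho):=(m',\rho')$.
4. Draw $x_1$ with density proportional to $(\rho-Y_{1,t})_+^{-1/2}$ and return $x$.

*Proof of Theorem 10.* If Lemma 12 certifies $\lambda(K)\gtrsim\lambda(X)$, use rejection from $X$. Otherwise use Alg. 3.

*Correctness.* Line 1 keeps $t$ with density proportional to $B(t)F_n(r_t)/(2U_n)=W(t)/2$. Given $t$, the target density of $x$ is
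$$\frac{k(r_t-Y_t(x))}{F_n(r_t)}\prod_i\mu_i(x_i).$$
Integrating out the first $m$ joints shows that $(x_i)_{i>m}$ has target density
$$\frac{F_m(\rho)}{F_n(r_t)}\prod_{i>m}\mu_i(x_i),\qquad\rho=r_t-\sum_{i>m}Y_{i,t}(x_i).\tag{6}$$
The conditional density of the next block is therefore proportional to $F_{m'}(\rho')\prod_{m'<i\le m}\mu_i(x_i)$. By Lemma 13, Line 3 draws from this density. Line 4 draws from the last conditional density. The pair $(t,x)$ thus has the intended law, and (3) makes $x$ uniform on $K$.

*Time.* Line 1 makes $2\int\bar B/\int W\lesssim1$ attempts on average. Each takes $O(n)$ expected time, using binary search over the steps of $\bar B$.

Given $t$ and $\rho$, the block at level $m$ takes $2U_{m'}/F_m(\rho)$ attempts on average. By (6), $\mathbb E[1/F_m(\rho)\mid t]\le1/F_n(r_t)$. By (5), the expected number of attempts given $t$ is then at most
$$2\sqrt{n/m'}\;B(t)/W(t).$$
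Since $t$ has density $W/\int W$, the mean of $B(t)/W(t)$ is at most $\int\bar B/\int W\lesssim1$. Each attempt takes $O(m)$ expected time, so this level costs $O(\sqrt{nm})$. Summing over $m=\lceil n/400^j\rceil$ gives $O(n)$. ∎

## VII. Coupled Metrics

A natural next step is to measure length with $\|y\|_G:=\sqrt{y^TGy}$ for a constant positive-definite matrix $G$, such as a bound on the inertia matrix [5]. In $\mathbb R^n$ this is only a change of coordinates. On a torus, computing distances becomes the closest vector problem, whose hardness is classical [17]. The next theorem transfers this kind of hardness to sampling, even when a current solution is supplied and only one bit per joint is requested. It uses the ordinary Turing model.

**Theorem 14 (The hardness of informed sampling with coupled continuous joints).** Let $X=\mathbb R^n/\mathbb Z^n$, $s=0$, and $g=(\frac12,\dots,\frac12)$. An instance consists of a rational symmetric matrix $G$ with $\|G-I\|_2\le1/100$ and a straight path from $s$ to $g$. Let $c$ be the $G$-length of this path, and define $K$ using the metric $G$.

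Suppose a randomized polynomial-time algorithm, whenever $K\neq\emptyset$, generates the leading binary digits of the $n$ coordinates of a uniform state of $K$ to within total variation distance $1/4$. Then $\mathrm{NP}=\mathrm{RP}$.

*Proof.* We reduce from maximum cut in unweighted graphs, which is NP-hard [18]. Given a graph with $n$ vertices, $\ell$ edges, and adjacency matrix $A$, put $\varepsilon:=1/(100n^2)$ and $G:=I+\varepsilon A$. Then $\|G-I\|_2\le1/(100n)$.

The images of the goal are the points $z\in(\mathbb Z+\frac12)^n$. Those in $\{\pm\frac12\}^n$ encode cuts, with
$$\|z\|_G^2=n/4+\varepsilon\ell/2-\varepsilon\operatorname{cut}(z).$$
Every other image has $\|z\|_G^2\ge(1-\frac1{100n})(\frac n4+2)>\frac n4+1$.

Given a cut $z_0$, supply the segment from $0$ to $z_0$ as the current solution. Then $K$ is the projection of the union of the ellipsoids
$$E_z:=\{y:\|y\|_G+\|y-z\|_G<c\}$$
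over all cuts $z$ larger than $z_0$.

Apply Lemma 4 to $E_z$ in $(\mathbb R^n,\|\cdot\|_G)$. Here $\Delta\le\varepsilon\ell\le1/200$, so each $y\in E_z$ has $\|y-t_yz\|_G^2<1/800$ and hence $\|y-t_yz\|<1/25$. The function $t_y$ is affine in $y$, equals $1/2$ at the centre of $E_z$, and lies in $(0,1)$ on $E_z$. Its law under the uniform measure is symmetric and unimodal. Thus $E_z':=\{y\in E_z:\frac14\le t_y\le\frac34\}$ has at least half the measure of $E_z$.

Each $y\in E'_z$ lies in $(-\frac12,\frac12)^n$ and has the same signs as $z$. The sets $E'_z$ therefore project injectively to disjoint subsets of $K$, on which the leading binary digits identify $z$. Since $\lambda(K)\le\sum_z\lambda(E_z)$, these subsets fill at least half of $K$.

The assumed algorithm consequently finds a larger cut with probability at least $1/4$ whenever one exists. Its output can be checked, and at most $\ell$ improvements are possible. Repetition finds a maximum cut with high probability in polynomial time, which decides the problem with one-sided error. ∎

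## VIII. Discussion & Conclusion

Direct informed sampling needs no rejections while the hyperspheroid fits inside the domain. Under joint limits it can be exponentially slow, and so can rejection from any enclosing ellipsoid or polytope with few facets (Section IV). This does not affect the per-iteration statements of [1]. It shows that a single iteration can hide exponential work.

The loss is avoidable. Truncated Gaussians reduce it in every box to $(1+o(1))\sqrt{\pi n}$ proposals, which mixtures of subexponentially many products cannot beat in the worst case (Section V). Keeping partial samples gives linear time for limited and continuous joints together (Section VI). In a box, both samplers reproduce the distribution used by Informed RRT\*, so they can replace its sampler without changing the law of the search. On a torus with a general constant metric, no polynomial-time sampler exists unless $\mathrm{NP}=\mathrm{RP}$ (Section VII).

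These results are theoretical, and no experiments were run. The base $1.03$ holds for all queries but is significant only in high dimension. Theorem 8 counts proposals and does not charge for tuning $\theta$ or drawing $t$. The constants in Alg. 3 are large and have not been evaluated, and its preprocessing must be repeated when the solution improves. Alg. 1 is the more likely candidate for implementation. Reducing the preprocessing to linear time and extending Theorem 10 to factors such as $SO(3)$ remain open.

## Appendix A: Proof of Theorem 7

The proof constructs a product distribution that has substantially more entropy than the uniform law on $K$ but lies almost entirely in $A$.

Since $v<1$, we have $c\le2\sqrt n$. Divide $(0,1)$ into $n$ equal intervals and partition $K$ by the value of $t_x$. Some part $K'$ has measure at least $v^n/n$. Let $t$ be the midpoint of its interval. By (2) and (4),
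$$\|x-o_t\|^2\le r_t+1/n\qquad(x\in K').$$

Let $\nu_i'$ be the coordinate marginals of the uniform law on $K'$. Put $\varepsilon:=v^2/50$ and
$$\nu:=\bigotimes_i\big((1-\varepsilon)\nu_i'+\varepsilon\,\mathcal U[0,1]\big).$$
Concavity and subadditivity of differential entropy give
$$\operatorname{Ent}(\nu)\ge(1-\varepsilon)\log\lambda(K')\ge(1-\varepsilon)n\log v-\log n.\tag{7}$$
Gaussians maximize entropy for a given total variance. The total variance of $\nu$ is therefore at least $n\,e^{2\operatorname{Ent}(\nu)/n}/(2\pi e)$, which is at least $nv^2/20$ for large $n$.

We also have $\mathbb E_\nu\|x-o_t\|^2\le r_t+1/n+\varepsilon n$. Subtracting the variance shows that, for large $n$, the mean $\bar x$ of $\nu$ satisfies
$$\|\bar x-o_t\|^2\le r_t-nv^2/40 .$$
Since $r_t\le n$, it follows that $\sqrt{r_t}-\|\bar x-o_t\|\ge\rho:=v^2\sqrt n/80$. By (2), every point of $X$ at distance less than $\rho$ from $\bar x$ belongs to $K$.

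Let $H\supseteq K$ be a half-space. If $X\setminus H$ is nonempty, it is convex and at distance at least $\rho$ from $\bar x$. It is then contained in $\{x:\langle x-\bar x,u\rangle\ge\rho\}$ for some unit vector $u$. Hoeffding's inequality gives
$$\nu(X\setminus H)\le e^{-2\rho^2}=e^{-v^4n/3200}.$$
A union bound gives $\nu(A)\ge1-\eta$, where $\eta:=e^{-v^4n/6400}$.

Condition on membership in $A$ and use $v^n\le\lambda(A\cap X)\le1$. For large $n$,
$$\operatorname{Ent}(\nu)\le\log2+(1-\eta)\log\lambda(A\cap X)\le\log4+\log\lambda(A\cap X).$$
With (7), this gives $\lambda(A)\ge v^{(1-\varepsilon)n}/(4n)$ and proves Theorem 7. ∎

## Appendix B: Proof of Theorem 9

Translating and rescaling individual coordinates preserves product densities. We may therefore take $K$ to be the ball of radius $\sqrt n$ about the origin. Write the proposal as $q=\sum_{j\le N}\alpha_jq_j$, where the $q_j$ are product densities and $\log N=o(n)$. Let $\gamma$ be the standard Gaussian density.

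Fix $h,\eta\in(0,1)$ and consider the shell $S:=\{n-h<\|x\|^2<n\}$. It satisfies $\lambda(S)/\lambda(K)\to1-e^{-h/2}$. Put $u:=p/\lambda(K)$. By (1), $u\le\sum_j\min\{u,\alpha_jq_j\}$ almost everywhere on $S$, so
$$p\,\frac{\lambda(S)}{\lambda(K)}\le\sum_j\int_S\min\{u,\alpha_jq_j\}.\tag{8}$$

Call $q_j$ *near* if at least $(1-\eta)n$ of its factors are within total variation distance $\delta$ of the standard Gaussian, and *far* otherwise. The constant $\delta=\delta(h,\eta)>0$ is chosen below.

*Far components.* On $K$ we have $u\le\kappa_n\gamma$. Two densities $f,f'$ at total variation distance more than $\delta$ satisfy $\int\sqrt{ff'}\le\sqrt{1-\delta^2}$. A far component therefore contributes at most
$$\kappa_n\int\sqrt{\gamma q_j}\le\kappa_n(1-\delta^2)^{\eta n/2}$$
to (8). The total contribution of all far components is exponentially small.

*Near components.* There is a continuous integrable function $\psi\ge\mathbf 1_{[0,h]}$ with $\int\psi\le(1+\eta)h$ whose Fourier transform is supported in a bounded interval $[-T,T]$. This is Selberg's majorant [19]. Let $\varphi_i$ be the characteristic function of $x_i^2$ under $q_j$. Fourier inversion gives
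$$q_j(S)\le\mathbb E\,\psi(n-\|x\|^2)\le\frac{(1+\eta)h}{2\pi}\int_{-T}^T\prod_i|\varphi_i(\tau)|\,d\tau.\tag{9}$$

For independent copies $y,y'$ of $x_i$,
$$1-|\varphi_i(\tau)|^2=\tau^2\,\mathbb ER_\tau,\qquad R_\tau:=\frac{1-\cos\big(\tau(y^2-y'^2)\big)}{\tau^2}.$$
Note that $0\le R_\tau\le(y^2-y'^2)^2/2$. If $y,y'$ are standard Gaussians, then $\tau^2\mathbb ER_\tau=\ell(\tau):=1-(1+4\tau^2)^{-1/2}$. In that case $\mathbb ER_\tau$ is bounded away from zero on $0<|\tau|\le T$, and $\mathbb ER_\tau^2\lesssim1$.

If the law of $x_i$ is within $\delta$ of the Gaussian, then the two laws of $(y,y')$ share all but $2\delta$ of their mass. By Cauchy–Schwarz, $\mathbb ER_\tau$ falls below its Gaussian value by at most $O(\sqrt\delta)$. We can thus choose $\delta$ so that every such factor has
$$|\varphi_i(\tau)|^2\le1-(1-\eta)\ell(\tau)\qquad(|\tau|\le T).$$

The integrand in (9) is then at most $\exp(-(1-\eta)^2n\,\ell(\tau)/2)$. The function $\ell$ increases with $|\tau|$, and $\ell(\tau)\sim2\tau^2$ at $0$. Laplace's method gives, uniformly over near components,
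$$q_j(S)\le(1+o(1))\,\frac{1+\eta}{1-\eta}\cdot\frac h{2\sqrt{\pi n}} .$$

A near component contributes at most $\alpha_jq_j(S)$ to (8). Combining the two cases gives
$$\limsup_{n\to\infty}\,p\sqrt{\pi n}\le\frac{1+\eta}{1-\eta}\cdot\frac{h/2}{1-e^{-h/2}}.$$
Letting $h,\eta\to0$ proves Theorem 9. ∎

## Appendix C: Proofs of Lemmas 11 and 12

### A. Estimates for One Joint

Write $\operatorname{logit}t:=\log(t/(1-t))$.

**Lemma 15 (Single-joint estimates).** For $t\in(0,1)$ and $\theta\ge0$:

1. $X_i$ is a union of at most two arcs, on each of which $Y_{i,t}$ has the form $(u-\alpha)^2+\beta$, where $u$ is arc length and $\beta\ge0$. Also $Y_{i,t}\le w_i^2$ and $\lambda\{Y_{i,t}\le y\}\ge\min\{\sqrt y,w_i/2\}$.
2. $Z_i\asymp\sqrt{\omega_i}$, $\ \mathbb EY_i\asymp\omega_i$, $\ \operatorname{Var}Y_i\asymp\omega_i^2$, and $\mathbb EY_i^4\lesssim\omega_i^4$.
3. If $\theta$ is fixed and $\operatorname{logit}t$ changes by at most $\delta\le1/10$, then $Z_i$ and $\mathbb EY_i$ change by factors $1+O(\delta)$.

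*Proof.* Drop the index $i$.

(1) On an interval, $Y_t=(x-o_t)^2$. On a circle, choose coordinates with $s=0$ and $g=d\in[0,w/2]$, and put $h_t:=t(1-t)w(w-2d)$. Then
$$Y_t(x)=\begin{cases}(x-td)^2,&d-w/2\le x\le w/2,\\ \big(x-w+t(w-d)\big)^2+h_t,&w/2\le x\le d+w/2.\end{cases}$$
For both types of joint, there is an arc of length at least $w/2$ on which $Y_t$ is the squared distance along the arc to one of its points. This gives the measure bound. The bound $Y_t\le w^2$ follows from the definition.

(2) For $0\le j\le4$,
$$\int Y_t^{\,j}e^{-\theta Y_t/4}\lesssim\omega^{j+1/2}.\tag{10}$$
Indeed, the integral is at most $w^{2j+1}$. For $\theta>0$ it is also $\lesssim\theta^{-j}\int e^{-\theta Y_t/8}\lesssim\theta^{-j-1/2}$, by part 1.

Next, $Z\ge e^{-1}\lambda\{Y_t\le\omega\}\gtrsim\sqrt\omega$. Together with (10), this gives $Z\asymp\sqrt\omega$ and all the upper bounds on moments. For any interval $I$, part 1 gives
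$$P(Y_t\in I)\le4\sqrt{|I|}/Z\lesssim\sqrt{|I|/\omega}.$$
Taking $|I|$ to be a small multiple of $\omega$, at $0$ and around the mean, gives the lower bounds on the mean and variance.

(3) Let $t'$ be the new parameter. Both $t'/t$ and $(1-t')/(1-t)$ lie in $[e^{-\delta},e^\delta]$. On a circle, let $o_t$ and $o'_t$ be the points a fraction $t$ along the short and long arcs from $s$ to $g$. Minimizing over lifts of $s$ and $g$ to the real line gives
$$Y_t(x)=\min\{\operatorname{dist}(x,o_t)^2,\ \operatorname{dist}(x,o'_t)^2+h_t\}.$$
Let $\Psi$ be the piecewise-linear homeomorphism that fixes $s$ and $g$ and sends $o_t,o'_t$ to $o_{t'},o'_{t'}$. On an interval, omit $o'_t$ and let $\Psi$ fix all points outside the segment between $s$ and $g$.

The slopes of $\Psi$ lie in $[e^{-\delta},e^\delta]$, so $e^{-2\delta}Y_t\le Y_{t'}\circ\Psi\le e^{2\delta}Y_t$. Changing variables by $\Psi$ gives, for $j\in\{0,1\}$,
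$$\Big|\int Y_{t'}^{\,j}e^{-\theta Y_{t'}}-\int Y_t^{\,j}e^{-\theta Y_t}\Big|\lesssim\delta\int Y_t^{\,j}(1+\theta Y_t)e^{-\theta Y_t/2}\lesssim\delta\,\omega^{j+1/2},$$
by (10). Part 2 converts these into the stated relative bounds. ∎

### B. Proof of Lemma 11

We use the Berry–Esseen theorem [20]. For independent summands $\xi_i$ with total variance $V$, the distribution function of their sum differs from the Gaussian one with the same mean and variance by $O(V^{-3/2}\sum_i\mathbb E|\xi_i-\mathbb E\xi_i|^3)$. By Lemma 15, the third absolute central moment of $Y_i$ is $\lesssim\omega_i^3\le\omega_1\omega_i^2$.

*Part 1.* We have
$$F_1(\rho)=\frac{e^{-\theta\rho}}{Z_1}\int_{X_1}(\rho-Y_{1,t})_+^{-1/2}.$$
The integral vanishes for $\rho\le0$. It is at most $2\pi$ by Lemma 15(1), and at most $w_1\sqrt{2/\rho}$ when $\rho\ge2w_1^2$. Considering $\omega_1=w_1^2$ and $\omega_1=1/\theta$ separately gives
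$$F_1(\rho)\lesssim e^{-\theta\rho/2}(\omega_1+\rho)^{-1/2}\qquad(\rho>0).\tag{11}$$

Now $F_m(\rho)=\mathbb EF_1(\rho-S)$, where $S:=Y_2+\dots+Y_m$. If $\sigma_m\le2\omega_1$, then $\theta\sigma_m\le2$, and the bound $F_m\lesssim\omega_1^{-1/2}$ suffices.

Otherwise $\operatorname{Var}S\asymp\sigma_m^2$. By Berry–Esseen, $S$ falls in any interval of length $\omega_1$ with probability $\lesssim\omega_1/\sigma_m$. For $\theta>0$, summing (11) over such intervals and using $\theta\omega_1\le1$ gives
$$F_m(\rho)\lesssim\frac{\sqrt{\omega_1}}{\sigma_m}\sum_{j\ge0}\frac{e^{-j\theta\omega_1/2}}{\sqrt{j+1}}\lesssim\frac1{\sigma_m\sqrt\theta}.$$
For any $\theta\ge0$, we may instead sum only over $j\le\sigma_m/\omega_1$ and bound (11) by $\sigma_m^{-1/2}$ elsewhere. This gives $F_m(\rho)\lesssim\sigma_m^{-1/2}$. The smaller of the two bounds is at most $U_m$ when $C_0$ is large.

*Part 3.* Write $\sigma:=\sigma_n$ and $\Xi:=\mathbb EY-Y$. Lemma 15 gives $\mathbb E\Xi^2\asymp\sigma^2$ and $\mathbb E\Xi^4\lesssim\sigma^4$. Hölder's inequality then gives $\mathbb E\max\{\Xi,0\}=\frac12\mathbb E|\Xi|\gtrsim\sigma$. By the Paley–Zygmund and Chebyshev inequalities, there are absolute constants $\varepsilon_0\in(0,1]$ and $C$ with
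$$P(2\varepsilon_0\sigma\le\Xi\le C\sigma)\gtrsim1.\tag{12}$$
This proves part 3.

*Part 2.* Let $|\rho-\mathbb EY|\le\varepsilon_0\sigma$, and let $H$ be a large absolute constant.

Suppose $\theta\sigma\ge H$. The event $0<\rho-Y\le H/\theta$ asks that $\Xi$ lie in an interval of length $H/\theta$ inside $[-\sigma,2\sigma]$. Its Gaussian probability is $\gtrsim H/(\theta\sigma)$, and the Berry–Esseen error is $\lesssim\omega_1/\sigma\le1/(\theta\sigma)$. Neither implied constant depends on $H$. For $H$ large, the event therefore has probability at least $1/(\theta\sigma)$. On it, $k(\rho-Y)\gtrsim\sqrt\theta$. Hence $F_n(\rho)\gtrsim1/(\sigma\sqrt\theta)\asymp U_n$.

Suppose $\theta\sigma<H$. On the event in (12), $\varepsilon_0\sigma\le\rho-Y\le(C+1)\sigma$. Hence $F_n(\rho)\gtrsim\sigma^{-1/2}\asymp U_n$. ∎

### C. Proof of Lemma 12

Let $\delta:=\varepsilon_1/n$ and $J:=\lceil C_1n/\delta\rceil=O(n^2)$, where the absolute constant $\varepsilon_1$ is small and $C_1$ is large. Define $t_j$ by $\operatorname{logit}t_j=j\delta$ for $|j|\le J$. Write $M_t(\theta):=\mathbb EY$, which can be computed in $O(n)$ time.

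*The easy case.* Suppose $M_{t_j}(0)\le r_{t_j}$ for some $j$. By (2), $K\supseteq\{Y_{t_j}<r_{t_j}\}$. Lemma 11(3) with $\theta=0$ then gives $\lambda(K)\gtrsim\lambda(X)$. Assume from now on that there is no such $j$.

*Choosing $\theta$ on the grid.* At $t=t_j$, the function $M=M_t$ is continuous and decreasing, with $M(0)>r_t$ and $M(\theta)\asymp\sum_i\omega_i\le n/\theta$. It therefore equals $r_t$ at some $\theta\lesssim n/r_t$. Moreover,
$$\Big(\frac1M\Big)'=\frac{\operatorname{Var}Y}{M^2}\lesssim\frac{\sum_i\omega_i^2}{(\sum_i\omega_i)^2}\le1 .$$
Thus $O(\log n)$ bisection steps find a $\theta_j>0$ with $|1/M(\theta_j)-1/r_t|\le\delta/r_t$. Equivalently, $|M(\theta_j)-r_t|\le\delta M(\theta_j)$. The whole grid takes $O(n^3\log n)$ time.

*Between grid points.* For $-J\le j<J$ and $t\in[t_j,t_{j+1})$, set $\theta(t):=\theta_j$. We have $r_t=(1+O(\delta))r_{t_j}$ and $r_{t_j}\asymp\sum_i\omega_i$. By Lemma 15(3),
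$$|M_t(\theta_j)-r_t|\lesssim\delta\sum_i\omega_i\le\delta\sqrt n\,\sigma_n .$$
For small $\varepsilon_1$, Lemma 11(2) applies and gives $B(t)\lesssim W(t)$.

Between $t_j$ and $t$, the product $\prod_iZ_i$ changes by a factor $(1+O(\delta))^n\asymp1$. Also $\theta_j|r_t-r_{t_j}|\lesssim\delta n\le1$, and $U_n$ is unchanged. Hence $B(t)\asymp B(t_j)$. Taking $\bar B$ on this interval to be a large absolute multiple of $B(t_j)$ gives $B\le\bar B\lesssim W$.

*The two ends.* The remaining values of $t$ have total length at most $2e^{-C_1n}$. Set $\theta(t):=n/\Delta$ there, and put $\Pi:=\prod_i\min\{w_i,\sqrt{\Delta/n}\}$.

Since $t_0=1/2$, we have $\Delta/4<M_{1/2}(0)\le nw_1^2$. So $\omega_1\ge\Delta/(4n)$ and $U_n\lesssim\sqrt{n/\Delta}$. With $\theta r_t\le n/4$ and Lemma 15(2), this gives
$$B(t)\le\bar B(t):=C_2^{\,n}\,\Pi/\sqrt\Delta$$
for an absolute constant $C_2$ that does not depend on $C_1$.

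For $t\in[1/4,3/4]$, every state with $Y_{i,t}\le\Delta/(9n)$ for all $i$ satisfies $0<r_t-Y_t\le\Delta$. By Lemma 15(1), these states have measure at least $3^{-n}\Pi$. Therefore
$$\int_0^1W\ge\tfrac12\,3^{-n}\,\Pi/\sqrt\Delta .$$
Choosing $e^{C_1}\ge3C_2$ makes the integral of $\bar B$ over the two ends at most $4\int_0^1W$. This proves Lemma 12. ∎
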